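\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Sh}{\mathsf{SHAP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\agr}{\operatorname{agr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Which Feature Attribution Methods Remain Equivalent\\ When the Distribution Is Fixed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SHAP, the Banzhaf value and many other power indices are known to be polynomially equivalent to expected values, and hence to each other. The reductions change the distribution of the features. We determine what remains of this equivalence when the distribution is fixed. Assuming $\mathrm{FPT}\neq\#\mathrm{W}[1]$, tractability passes from one cardinality-based index to another, on every class of models, exactly when their spectral multipliers satisfy a linear relation with polynomial coefficients of bounded degree. The criterion covers expected values and interaction indices. It singles out the Shapley value: an index is at least as hard as the expected value if and only if it is at least as hard as SHAP. For the usual semivalues we obtain an explicit classification, with $\#$P-hardness on uniform Boolean features. In particular, SHAP and Banzhaf are incomparable. We also construct a class of Boolean classifiers, closed under conditioning, on which Banzhaf values take polynomial time while model counting and SHAP are $\#$P-hard.
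\end{abstract}

\section{Introduction}

\paragraph{Feature attribution methods.}
An attribution method such as SHAP \cite{LL} explains a prediction by averaging out some features and observing how the output moves. The averages are taken under a background distribution, which is normally chosen once and then used for every explanation. The method also depends on a power index, which says how to weight the different sets of features. We study how the choice of index affects the cost of exact computation once the distribution has been chosen.

\paragraph{Power indices.}
Let $N=\{1,\ldots,n\}$. A \emph{model} consists of independent features $Y_1,\ldots,Y_n$ with finite domains $\Omega_i$, together with a function $F:\Omega\to\QQ$ on $\Omega=\prod_i\Omega_i$. For an input $e\in\Omega$ and $S\subseteq N$, put $\EE[F|S]=\EE[F(e_S,Y_{S^c})]$.

A \emph{simple}, or \emph{cardinality-based}, index $I$ of order $m\geq0$ has weights $q_0,\ldots,q_{n-m}\geq 0$ for each $n\geq m$, with $\sum_j\binom{n-m}{j}q_j=1$. We assume that they are rational and computable in time polynomial in $n$. The index gives each set $A$ of $m$ features the score
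\[
I_AF(e)=\sum_{S\subseteq A^c}q_{|S|}\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\EE[F|S\cup B].
\]
\begin{itemize}
\item Order $0$ with $q_0=1$ gives the expected value $\EE[F]$. We denote this index by $\Ex$.
\item Order $1$ gives the simple power indices. These include $\Sh$, with $q_j=j!(n-1-j)!/n!$, and the Banzhaf value, with $q_j=2^{1-n}$.
\item Higher orders give the simple interaction indices \cite{GR}.
\end{itemize}

A \emph{class} is a set of descriptions of models. Each description lists the domains and their rational probabilities, and one algorithm evaluates $F$ in time polynomial in the length of the description. An index is \emph{tractable} on the class if $I_AF(e)$ can be computed in polynomial time from the description, $A$ and $e$.

\paragraph{Previous results.}
Van den Broeck et al.\ \cite{VLSS} proved that SHAP and expected values are polynomially equivalent when all product distributions are allowed. Barcel\'o, Cominetti and Morgado \cite{BCM} extended this to every simple power index with $q_0>0$. Thus SHAP, Banzhaf, the binomial indices and $\Ex$ are all tractable or all intractable on any class that is closed under changes of the product distribution. Related equivalences for Boolean games vary the probabilities \cite{KMSB} or substitute formulas for variables \cite{KOS}. Marzouk et al.\ \cite{MBKH} separate variants of SHAP, but these differ in how features are removed and share the same weights.

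\paragraph{Context.}
There is a difference between the Shapley case and the general case of the theorem in \cite{BCM}. For SHAP, the efficiency identity
\[
\EE[F]=F(e)-\sum_{a\in N}\Sh_{\{a\}}F(e)
\]
recovers the expectation from scores computed under the \emph{same} distribution. This is how hardness of model counting yields hardness of SHAP under the uniform distribution \cite{ABBM}. For the other indices, \cite[Theorem~4]{BCM} asks for scores under $n$ \emph{different} distributions. It therefore gives no lower bound for the distribution that one actually uses. This suggests two questions, which to our knowledge have not been considered.
\begin{itemize}
\item Which indices can do the work of efficiency without a change of distribution?
\item More generally, when does an algorithm for one index guarantee an algorithm for another under the same distribution?
\end{itemize}
Write $J\preceq I$ if $J$ is tractable on every class on which $I$ is tractable. We determine this preorder. Our reductions work for every product distribution, and all our counterexamples use the uniform one.

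\paragraph{Results on simple indices.}
A simple index acts on the components of $F$ of degree $k$ through a scalar $\lambda_k$, its \emph{multiplier}. Let $\gamma_k$ be the multiplier of $J$. Assuming $\mathrm{FPT}\neq\#\mathrm{W}[1]$, we prove that $J\preceq I$ if and only if
\[
\gamma_k=P(k)\lambda_k+R(k)
\]
for polynomials $P,R$ of degree bounded independently of $n$, with a side condition when $J$ has lower order than $I$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound applies to all algorithms, including those that inspect the description of the model. It follows that an index $I$ of positive order satisfies $\Ex\preceq I$ if and only if $\Sh\preceq I$, and that no such index is equivalent to $\Ex$ (Theorem~\ref{thm:shap}).

\paragraph{Results on semivalues.}
For a family that includes the Shapley, Banzhaf, binomial and integer Beta indices of all orders, we need no complexity assumption. Either the relation above holds, or there is a class with Boolean features on which $I$ is tractable and $J$ is $\#$P-hard (Theorem~\ref{thm:boolean}). SHAP and Banzhaf turn out to be incomparable, the binomial indices form an infinite antichain, and the integer Beta indices are ordered like intervals under inclusion.

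\paragraph{Results on Bernoulli indices.}
The preceding counterexamples have rational outputs. For the Banzhaf value, and for Bernoulli indices whose parameters come from a finite set of positive rationals, we obtain a separation from model counting and SHAP on Boolean classifiers. The class is moreover closed under conditioning (Theorem~\ref{thm:classifier}).

\paragraph{Organization of the paper.}
Section~\ref{sec:simple} proves the general criterion. Sections~\ref{sec:semi} and~\ref{sec:bern} treat semivalues and Bernoulli indices. Section~\ref{sec:final} discusses the limits of the results.

\paragraph{Notations.}
We write $A^c=N\setminus A$, and $\one[\cdot]$ for the indicator of a condition. Throughout, $I$ and $J$ are simple indices of fixed orders $m$ and $r$. We assume $n\geq\max(m,r)$, since models with boundedly many features can be handled by enumeration.

\section{Cardinality-based indices}\label{sec:simple}

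Let $E_i$ be the operator that averages a function over feature $i$, and let $D_i=\mathrm{Id}-E_i$. These are commuting projections. The Efron--Stein decomposition \cite{ES} is
\[
F=\sum_{T\subseteq N}F_T,\qquad F_T=\prod_{i\in T}D_i\prod_{i\notin T}E_i\,F.
\]
Put $D_A=\prod_{i\in A}D_i$ and $L=\sum_iD_i$. Then $D_AF_T=\one[A\subseteq T]\,F_T$ and $LF_T=|T|\,F_T$. We call $F$ \emph{homogeneous of degree $k$} if $F_T=0$ whenever $|T|\neq k$. By independence, a product of homogeneous functions of disjoint sets of features is homogeneous, and the degrees add.

The next lemma is the familiar expression of an index through Harsanyi dividends. For its Fourier form in order one, see \cite{GAK,ARS}.

\begin{lemma}\label{lem:mult}
We have $I_AF=\sum_{T\supseteq A}\lambda_{|T|}F_T$, where
\[
\lambda_k=\sum_{j=k-m}^{n-m}\binom{n-k}{j-k+m}q_j\qquad(m\leq k\leq n).
\]
\end{lemma}

\begin{proof}
Since $\EE[F|S]=\sum_{T\subseteq S}F_T(e)$, the alternating sum in the definition of $I_AF(e)$ equals $\sum_{A\subseteq T\subseteq A\cup S}F_T(e)$. So the coefficient of $F_T(e)$, for $T\supseteq A$, is the total weight of the sets $S\subseteq A^c$ that contain $T\setminus A$.
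\end{proof}

We set $\lambda_k=0$ for $k<m$, and write $\gamma_k$ for the multipliers of $J$. Both may depend on $n$. The multipliers of $\Ex$, SHAP and Banzhaf are $\one[k=0]$, $1/k$ and $2^{1-k}$, respectively.

A \emph{certificate} for $J$ from $I$ on a set $K\subseteq\{r,\ldots,n\}$ is a pair $(P,R)$ of rational polynomials such that
\begin{align}
\gamma_k&=P(k)\lambda_k+R(k)&&\text{for all }k\in K,\label{eq:cert}\\
P(k)&=0&&\text{for all }k\in K\text{ with }k<m.\label{eq:side}
\end{align}
Its degree is the larger of the degrees of $P$ and $R$. Let $d(n)$ be the least $d\geq0$ for which there is a certificate of degree at most $d$ on $\{r,\ldots,n\}$. Interpolation with $P=0$ gives $d(n)\leq n-r$.

\subsection{From certificates to reductions}

A certificate lets us vary the explained input in place of the distribution.

\begin{theorem}\label{thm:upper}
Suppose that $d(n)\leq d$ for all $n$. Then $J_BF(e)$ can be computed in polynomial time from values of $F$ and of the scores $I_AF$, under the same distribution, at inputs that differ from $e$ in at most $d+r$ features. In particular, $J\preceq I$.
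\end{theorem}

\begin{proof}
Conditions \eqref{eq:cert} and \eqref{eq:side} are linear in the coefficients of $P$ and $R$, so a certificate of degree at most $d$ can be found in polynomial time. Let $|B|=r$.

If $m\leq r$, choose $A\subseteq B$ of size $m$. Comparing the coefficients of each $F_T$ gives
\[
J_BF=P(L)\,D_B\,I_AF+R(L)\,D_BF.
\]
If $m>r$, then \eqref{eq:side} lets us write $P(k)=\binom{k-r}{m-r}\widetilde P(k)$ for a polynomial $\widetilde P$. For $T\supseteq B$ there are exactly $\binom{|T|-r}{m-r}$ sets $A$ of size $m$ with $B\subseteq A\subseteq T$. Hence
\[
J_BF=\widetilde P(L)\sum_{A\supseteq B,\ |A|=m}I_AF+R(L)\,D_BF.
\]
For any function $H$, both $D_iH(e)$ and $LH(e)$ are explicit linear combinations of at most $\sum_i|\Omega_i|$ values of $H$, at inputs differing from $e$ in at most one feature. Each term above composes at most $d+r$ such operators.
\end{proof}

\noindent{\sc Remark.}
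For $I=\Sh$ and $J=\Ex$, the certificate $(-k,1)$ gives the efficiency identity. Other indices have identities of higher degree. The Beta$(1,2)$ index of Section~\ref{sec:semi} has $\lambda_k=2/(k(k+1))$, and the certificate $(-k(k+1)/2,\,1)$ gives
$\EE[F]=F-\frac12(\mathrm{Id}+L)\sum_aI_{\{a\}}F$. \qed

\subsection{From the absence of certificates to hardness}

When no certificate of low degree exists, we construct for each codeword a function that contributes $1$ to a score of $J$ at a fixed input. The function and all its $I$-scores vanish at every input that has few agreements with the codeword. We then sum these functions over the encoded solutions of a counting problem. At any input, decoding finds the few terms that matter for $F$ and $I$, while $J$ counts all of them. The idea of encoding witnesses so that partial agreement reveals them is borrowed from work such as \cite{KS}.

Take the uniform distribution. A \emph{layout} consists of a partition $N=N_0\cup N_1\cup\cdots\cup N_\ell$ with $k_0=|N_0|\geq r$, an integer $s\geq1$, a prime $p\geq\ell$, a finite alphabet $\Sigma$ containing $\FF_p$ and an extra symbol $*$, and the following data:
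\begin{itemize}
\item a rational-valued function $g$ of the features in $N_0$, homogeneous of degree $k_0$;
\item for $1\leq b\leq\ell$, a $\Sigma$-valued function $\sigma_b$ of the features in $N_b$, such that $1-|\Sigma|\,\one[\sigma_b=c]$ is homogeneous of degree $s$ for every $c\in\Sigma$;
\item an input $e^*$ with $g(e^*)=1$ and $\sigma_b(e^*)=*$ for all $b$.
\end{itemize}
Put $k_j=k_0+sj$. For $v\in\FF_p^\kappa$ and $x\in\Omega$, let
\[
f_v(X)=\sum_{i=1}^{\kappa}v_iX^{i-1},\qquad
\agr(v,x)=\big|\{1\leq b\leq \ell:\sigma_b(x)=f_v(b)\}\big|.
\]

\begin{lemma}\label{lem:hide}
Suppose that there is no certificate of degree at most $d$ on $\{k_0,\ldots,k_\ell\}$. Then there are functions $G^v:\Omega\to\QQ$, for $v\in\FF_p^\kappa$, such that:
\begin{itemize}
\item[(i)] if $\agr(v,x)\leq d-m$, then $G^v(x)=0$ and $I_AG^v(x)=0$ for every $A$ of size $m$;
\item[(ii)] $J_BG^v(e^*)=1$ for every $B\subseteq N_0$ of size $r$;
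\item[(iii)] $G^v(x)$ and $I_AG^v(x)$ are computable in time polynomial in $\kappa+|\Sigma|+\sum_i|\Omega_i|$, provided that $g$ and the $\sigma_b$ are.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the vectors $(P(k_j)\lambda_{k_j}+R(k_j))_{j=0}^{\ell}$, where $P,R$ have degree at most $d$ and $P(k_j)=0$ whenever $k_j<m$. They form a subspace $V$ of $\QQ^{\ell+1}$, which by hypothesis does not contain $(\gamma_{k_j})_j$. In particular $d<\ell$. Gaussian elimination finds, in time polynomial in $n$, a vector $\psi$ with
\[
\psi\perp V,\qquad\sum_{j=0}^{\ell}\psi_j\gamma_{k_j}=1.
\]
Fix $v$, put $h_b=1-|\Sigma|\,\one[\sigma_b=f_v(b)]$, and define
\[
G_j=g\,\binom{\ell}{j}^{-1}\sum_{\substack{U\subseteq\{1,\ldots,\ell\}\\|U|=j}}\ \prod_{b\in U}h_b,
\qquad G^v=\sum_{j=0}^{\ell}\psi_jG_j.
\]
The function $G_j$ is homogeneous of degree $k_j$, so Lemma~\ref{lem:mult} gives
\begin{equation}\label{eq:IG}
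I_AG^v=\sum_{j=0}^{\ell}\psi_j\lambda_{k_j}D_AG_j.
\end{equation}

Let $Z=\{b:h_b(x)\neq1\}$, a set of size $\agr(v,x)$. A uniformly random set $U$ of size $j$ contains a given set of size $i$ with probability $\binom ji/\binom\ell i$. Expanding $h_b=1+(h_b-1)$ therefore yields
\[
G_j(x)=g(x)\sum_{Z'\subseteq Z}\frac{\binom{j}{|Z'|}}{\binom{\ell}{|Z'|}}\prod_{b\in Z'}(h_b(x)-1).
\]
Thus $G_j(x)$ is a polynomial in $j$, and hence in $k_j$, of degree at most $\agr(v,x)$.

Suppose that $\agr(v,x)\leq d-m$. Then $(G_j(x))_j\in V$, so $G^v(x)=0$. Next, $D_AG_j(x)$ is a linear combination, with coefficients independent of $j$, of values $G_j(x')$ at inputs $x'$ that equal $x$ outside $A$. These inputs satisfy $\agr(v,x')\leq d$. Hence $D_AG_j(x)=P(k_j)$ for a polynomial $P$ of degree at most $d$. If $k_j<m$, then $D_AG_j=0$ by homogeneity, so $P(k_j)=0$. It follows that $(P(k_j)\lambda_{k_j})_j\in V$, and \eqref{eq:IG} vanishes at $x$. This proves (i).

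Every nonzero component of $G_j$ is indexed by a superset of $N_0$. So $J_BG_j=\gamma_{k_j}G_j$ for $B\subseteq N_0$. Since $G_j(e^*)=1$, we get (ii).

For (iii), the sum over $U$ in $G_j(x)$ is the coefficient of $t^j$ in $\prod_b(1+t\,h_b(x))$. Formula \eqref{eq:IG} needs these values at $\prod_{i\in A}|\Omega_i|$ inputs, and $|A|=m$ is fixed.
\end{proof}

\noindent{\sc Remark.}
For the Banzhaf value and $J=\Ex$, with $k_0=0$, $s=1$ and $\ell=2d+2$, one can take $\psi_j$ to be the coefficient of $t^j$ in $(1-t)^{d+1}(1-2t)^{d+1}$. \qed

\medskip
For $W\subseteq\FF_p^\kappa$, let $F^W=\sum_{v\in W}G^v$. By (ii), for any $B\subseteq N_0$ of size $r$,
\begin{equation}\label{eq:count}
J_BF^W(e^*)=|W|.
\end{equation}
By (i) and (iii), we can compute $F^W(x)$ and $I_AF^W(x)$ efficiently if we can test membership in $W$ and list the $v$ with $\agr(v,x)>d-m$.

Since $d(n)$ may grow very slowly, we use a parameterized assumption, as in the counting dichotomy of \cite{DJ}. Counting the $\kappa$-cliques of a graph $H$ is $\#\mathrm{W}[1]$-complete \cite{FG}. So it cannot be done in time $f(\kappa)|H|^{O(1)}$, with $f$ computable, unless $\mathrm{FPT}=\#\mathrm{W}[1]$.

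\begin{theorem}\label{thm:lower}
Suppose that $d(n)$ is unbounded. Then there is a class of models with uniform features on which $I$ is tractable, and on which $J$ is not tractable unless $\mathrm{FPT}=\#\mathrm{W}[1]$.
\end{theorem}

\begin{proof}
Given a graph $H$ and $\kappa\geq1$, put $d=\kappa+m$. Let $n=n(\kappa)$ be the least integer with $d(n)>d$, which is a computable function of $\kappa$. Let $p$ be the least prime that is at least both $n$ and the number of vertices. Identify the vertices with distinct elements of $\FF_p=\{0,\ldots,p-1\}$.

Give each of the $n$ features the domain $\Sigma=\FF_p\cup\{*\}$. Let $N_0$ consist of $r$ features. Each of the other $\ell=n-r$ features forms a block, and $\sigma_b$ is its value. With
\[
s=1,\qquad g(x)=\prod_{i\in N_0}\big(1-|\Sigma|\,\one[x_i=0]\big),\qquad e^*=(*,\ldots,*),
\]
this is a layout, and $\{k_0,\ldots,k_\ell\}=\{r,\ldots,n\}$. Hence Lemma~\ref{lem:hide} applies. Let $W$ be the set of increasing $\kappa$-tuples of vertices that form a clique. Our class consists of the models $F^W$, each described by $H$, $\kappa$, the domains with their uniform probabilities, and $2^n$ padding symbols.

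If $\agr(v,x)>d-m=\kappa$, then $f_v$ is obtained by interpolating $\kappa$ of the points $(b,\sigma_b(x))$. Trying all choices, of which there are at most $2^n$, and removing repetitions lists every such $v$. So $F^W(x)$ and $I_AF^W(x)$ are computable in time polynomial in the length of the description.

If $J$ were tractable on this class, \eqref{eq:count} would count the $\kappa$-cliques in time $(2^{n(\kappa)}+|H|)^{O(1)}$, plus the time needed to find $n(\kappa)$.
\end{proof}

Under the assumption $\mathrm{FPT}\neq\#\mathrm{W}[1]$, we have shown that $J\preceq I$ if and only if $d(n)$ is bounded. This answers our first question as follows.

\begin{theorem}\label{thm:shap}
Assume $\mathrm{FPT}\neq\#\mathrm{W}[1]$, and let $I$ be a simple index of order $m\geq1$.
\begin{itemize}
\item[(a)] $\Ex\preceq I$ if and only if $\Sh\preceq I$.
\item[(b)] $I\preceq\Ex$ if and only if $I$ is tractable on every class.
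\end{itemize}
In particular, $I$ is not equivalent to $\Ex$.
\end{theorem}

\begin{proof}
(a) Efficiency gives $\Ex\preceq\Sh$, which proves one direction. Conversely, let $(P,R)$ be a certificate for $\Ex$ from $I$ on $\{0,\ldots,n\}$. The conditions at $k=0$ give $P(0)=0$ and $R(0)=1$. Write $P(k)=kP_1(k)$ and $R(k)=1+kR_1(k)$. For $1\leq k\leq n$, dividing \eqref{eq:cert} by $k$ gives
\[
\frac1k=-P_1(k)\lambda_k-R_1(k).
\]
Also $P_1(k)=0$ for $1\leq k<m$. So $(-P_1,-R_1)$ is a certificate for $\Sh$ from $I$, of no larger degree.

(b) The multipliers of $\Ex$ vanish for $k\geq1$. A certificate for $I$ from $\Ex$ therefore remains valid when $P$ is replaced by $0$, and the reduction of Theorem~\ref{thm:upper} then uses only values of $F$. The converse is immediate.

If $I$ were equivalent to $\Ex$, then $\Ex$ would be tractable on Boolean circuits. This would give $\mathrm{FP}=\#\mathrm{P}$, contrary to the assumption.
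\end{proof}

\section{Semivalues}\label{sec:semi}

A probability measure $\mu$ on $[0,1]$ defines a \emph{semivalue} \cite{DNW} of order $m$ through $q_j=\int t^j(1-t)^{n-m-j}\,d\mu(t)$. We keep our assumption that these weights are rational and efficiently computable. Given $t$, the random set $S$ contains each feature outside $A$ independently with probability $t$. So
\[
\lambda_k=\int t^{k-m}\,d\mu(t)\qquad(k\geq m),
\]
with $0^0=1$, and the multipliers do not depend on $n$.

For two semivalues we may thus speak of certificates on infinite sets. A certificate on all integers $k\geq r$ is called \emph{global}. The certificates of degree at most $d$ on $\{r,\ldots,n\}$ form an affine subspace of $\QQ^{2d+2}$. These subspaces decrease with $n$, so they stabilize. Consequently, $d(n)$ is bounded if and only if a global certificate exists.

Call a semivalue \emph{elementary} if $\mu$ is the sum of a polynomial density $\sum_ja_jt^j$ and finitely many atoms, of mass $w_\theta$ at points $\theta$, with all these numbers rational. Then
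\begin{equation}\label{eq:elem}
\lambda_k=\sum_\theta w_\theta\,\theta^{k-m}+\sum_j\frac{a_j}{k-m+j+1}\qquad(k\geq m).
\end{equation}
SHAP comes from Lebesgue measure, the binomial index with parameter $\theta$ from a unit atom at $\theta$, and Banzhaf from $\theta=1/2$. The index $\Ex$ is the semivalue of order $0$ with a unit atom at $0$.

For these indices we can replace the large domains of Theorem~\ref{thm:lower} by Boolean ones and obtain $\#$P-hardness. We use two known results.
\begin{itemize}
\item \emph{Zeros of exponential polynomials} \cite[Part V, Problem 75]{PS}. Let $\theta_1,\ldots,\theta_c$ be distinct positive reals, and let $p_1,\ldots,p_c$ be real polynomials of degree at most $D$, not all zero. Then $\sum_ip_i(k)\theta_i^k$ has fewer than $c(D+1)$ real zeros.
\item \emph{List decoding} \cite{GS}. Given at most $\ell$ points of $\FF_p^2$ with distinct first coordinates, one can list all polynomials of degree at most $\kappa$ that pass through more than $\sqrt{\kappa\ell}$ of them, deterministically and in time polynomial in $\ell$ and $p$.
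\end{itemize}

\begin{theorem}\label{thm:boolean}
Let $I$ and $J$ be elementary semivalues of any orders. If there is a global certificate for $J$ from $I$, then $J\preceq I$. Otherwise, there is a class of models with uniform Boolean features on which $I$ is tractable and $J$ is $\#$P-hard.
\end{theorem}

\begin{proof}
The first statement is Theorem~\ref{thm:upper}. Suppose that there is no global certificate, and put $M=\max(m,r)$.

\emph{Choosing the levels.} We claim that for some $k_0\in\{r,\ldots,M\}$ there is no certificate on $\{k_0\}\cup\{M+1,M+2,\ldots\}$. Otherwise, take such a certificate $(P_i,R_i)$ for each $i\in\{r,\ldots,M\}$, and let $u_i$ be the Lagrange polynomials for these nodes. Consider the pair $(\sum_iu_iP_i,\sum_iu_iR_i)$. It satisfies \eqref{eq:cert} for $k>M$ because $\sum_iu_i=1$. At each node $i$ it takes the same values as $(P_i,R_i)$. So it is a global certificate, a contradiction. Fix $k_0$ as claimed.

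Let $P,R$ have degree at most $d$. Let $\Delta(k)$ be the product of the denominators that occur in \eqref{eq:elem} for $I$ and for $J$. For $k>M$ we have $\Delta(k)>0$, the atoms at $0$ contribute nothing, and
\[
\Delta(k)\big(\gamma_k-P(k)\lambda_k-R(k)\big)=\sum_{i=1}^{c}p_i(k)\theta_i^k.
\]
Here $\deg p_i\leq d+\deg\Delta$, and the distinct numbers $\theta_i\in(0,1]$ depend only on $I$ and $J$. Put $C=c(1+\deg\Delta)$. By the bound on zeros, if \eqref{eq:cert} holds at $C(d+1)$ integers greater than $M$, then it holds at all of them. Therefore, whenever
\[
\ell=C(d+1)\quad\text{and}\quad s>M,
\]
there is no certificate of degree at most $d$ on $\{k_0+sj:0\leq j\leq\ell\}$.

\emph{The layout.} Let $\varphi$ be a CNF formula with $\kappa$ variables. Choose an integer $d=O(\kappa)$ with $d-m>\sqrt{\kappa C(d+1)}$, and put $\ell=C(d+1)$. Let $p$ be the least prime with $p\geq\max(\ell,2M+1)$, and let $2^\tau$ be the least power of two greater than $p$. Then $s=2^{\tau-1}>M$.

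Take $\Sigma=\FF_2^\tau$. Let $*$ be its zero vector, and identify the elements of $\FF_p$ with $p$ of its nonzero vectors. For $1\leq b\leq\ell$, the block $N_b$ has one Boolean feature $x_{b,u}$ for each nonzero $u\in\Sigma$. Let $\sigma_b(x)=\sum_ux_{b,u}\,u$, the syndrome of the Hamming code. For every $y\in\Sigma$,
\[
1-2^\tau\,\one[\sigma_b(x)=y]
=-\sum_{\xi\in\Sigma\setminus\{0\}}(-1)^{\xi\cdot y}\prod_{u:\ \xi\cdot u=1}(-1)^{x_{b,u}}.
\]
Each product involves exactly $s$ features, so this function is homogeneous of degree $s$. Add a block $N_0$ of $k_0$ Boolean features, and set $g(x)=\prod_{i\in N_0}(-1)^{x_i}$ and $e^*=0$. We obtain a layout with $O(\kappa^2)$ features to which Lemma~\ref{lem:hide} applies.

\emph{The class.} Let $W\subseteq\{0,1\}^\kappa\subseteq\FF_p^\kappa$ be the set of satisfying assignments of $\varphi$. Describe $F^W$ by $\varphi$ and the list of uniform features. Given $x$, list decoding of the points $(b,\sigma_b(x))$ with $\sigma_b(x)\in\FF_p$ finds all $v$ with $\agr(v,x)>d-m$, since $d-m>\sqrt{\kappa\ell}$. So $F^W(x)$ and $I_AF^W(x)$ are computable in polynomial time. By \eqref{eq:count}, one score of $J$ equals the number of satisfying assignments of $\varphi$.
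\end{proof}

In order one, the criterion can be read directly from the measures.

\begin{corollary}\label{cor:explicit}
Assume $\mathrm{FP}\neq\#\mathrm{P}$. Let $I$ and $J$ be elementary semivalues of order one, with measures $\mu$ and $\nu$.
\begin{itemize}
\item[(a)] If $\mu$ has an atom in $(0,1)$, then $J\preceq I$ if and only if $\nu$ is a constant multiple of $\mu$ on $[0,1)$.
\item[(b)] If $\mu$ has no atom in $(0,1)$, then $J\preceq I$ if and only if every atom of $\nu$ in $[0,1)$ is an atom of $\mu$, and every monomial in the density of $\nu$ occurs in the density of $\mu$.
\end{itemize}
\end{corollary}

\begin{proof}
We determine when a global certificate exists. Condition \eqref{eq:side} is empty. Put $\rho(k)=w_1+\sum_ja_j/(k+j)$, and use primes for the data of $\nu$. By \eqref{eq:elem} and the bound on zeros, \eqref{eq:cert} holds for all $k\geq2$ if and only if
\[
w'_\theta=w_\theta P\quad\text{for every }\theta\in(0,1),\qquad R=\rho'-P\rho,
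\]
as identities of rational functions. By taking residues, $\rho'-P\rho$ is a polynomial exactly when $a'_j=P(-j)a_j$ for all $j$. Given these identities, \eqref{eq:cert} at $k=1$ says that $w'_0=P(1)w_0$.

An atom of $\mu$ in $(0,1)$ forces $P$ to be constant, which gives (a). If there is no such atom, then $\nu$ can have none either, and the finitely many relevant values among $P(1),P(0),P(-1),\ldots$ can be prescribed freely. This gives (b).
\end{proof}

\begin{example}
Assume $\mathrm{FP}\neq\#\mathrm{P}$. Each failure of $\preceq$ below is witnessed by a class as in Theorem~\ref{thm:boolean}. For the statements about $\Ex$, note that the proof of Theorem~\ref{thm:shap}(a) turns a global certificate for $\Ex$ into one for $\Sh$.
\begin{itemize}
\item[(a)] \emph{Shapley and Banzhaf values.} They are incomparable, and tractability of Banzhaf does not imply tractability of $\Ex$.
\item[(b)] \emph{Binomial values.} Those with distinct rational parameters in $(0,1)$ are pairwise incomparable. None satisfies $\Ex\preceq I$, although all have $q_0>0$.
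\item[(c)] \emph{Beta values.} For positive integers $\alpha,\beta$, let Beta$(\alpha,\beta)$ have density proportional to $t^{\alpha-1}(1-t)^{\beta-1}$. These are the indices of \cite{KZ}, up to the order of the parameters. The exponents in the density fill the integer interval $[\alpha-1,\alpha+\beta-2]$, so $\preceq$ is inclusion of these intervals. We have $\Ex\preceq\mathrm{Beta}(\alpha,\beta)$ exactly when $\alpha=1$, and
\[
\Sh=\mathrm{Beta}(1,1)\prec\mathrm{Beta}(1,2)\prec\mathrm{Beta}(1,3)\prec\cdots
\]
is a strictly increasing chain.
\item[(d)] \emph{Shapley interactions.} In order $m$ the multiplier is $1/(k-m+1)$. For $r\neq m$, the function $P(k)/(k-m+1)+R(k)$ has no pole at $r-1$. So any two different orders are incomparable.
\item[(e)] \emph{Banzhaf interactions.} In order $m$ the multiplier is $2^{m-k}$. A global certificate for order $r$ from order $m$ must be $(2^{r-m},0)$, and this pair is a certificate exactly when $r\geq m$. So the indices become strictly easier as the order grows. \qed
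\end{itemize}
\end{example}

\section{Bernoulli indices}\label{sec:bern}

A \emph{Bernoulli index} \cite{BCM} scores a feature $a$ by the mean of $\EE[F|S\cup\{a\}]-\EE[F|S]$, where each $i\neq a$ joins $S$ independently with its own probability $\theta_i$. We now separate these indices from model counting on Boolean classifiers, which we write as functions $\{0,1\}^n\to\{-1,1\}$. The class will be \emph{closed under conditioning}: fixing some features of a classifier produces another member of the class.

For a binary vector $x$, let $\chi(x)=(-1)^{\sum_ix_i}$. Let $\PP_\pi$ be the product distribution in which coordinate $i$ equals $1$ with probability $\pi_i$. The first lemma gives sets on which parity cancels under $\PP_\pi$ but not under the uniform distribution.

\begin{lemma}\label{lem:gadget}
Let $\Pi$ be a nonempty finite set of rationals in $[0,1]\setminus\{1/2\}$. There are positive integers $\eta,\Lambda$ such that every $\pi\in\Pi^\eta$ admits a set $X_\pi\subseteq\{0,1\}^\eta$ with
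\[
\sum_{x\in X_\pi}\chi(x)\,\PP_\pi(x)=0,\qquad\sum_{x\in X_\pi}\chi(x)=\Lambda.
\]
\end{lemma}

\begin{proof}
Write each element of $\Pi$ as $u_1/(u_0+u_1)$ with distinct nonnegative integers $u_0,u_1$. Let $\Lambda$ be the product of the numbers $|u_1-u_0|$. Choose an integer $z\geq4$ that is at least every $\Lambda(u_0+u_1)$, and put $\eta=z|\Pi|$.

Given $\pi$, some value $u_1/(u_0+u_1)$ occurs on a set $Z$ of $z$ coordinates. A vector supported in $Z$ and having $i$ ones has probability $c\,u_1^iu_0^{z-i}$, where $c$ depends only on $\pi$ and $Z$. Put $t=\Lambda/|u_1-u_0|$. Take $i=2$ if $u_1>u_0$, and $i=1$ otherwise.

Let $X_\pi$ consist of $tu_1$ such vectors with $i$ ones and $tu_0$ with $i+1$ ones. There are enough of them, since $\binom z1,\binom z2,\binom z3\geq z$. The two groups have opposite parity, and each has total probability $ct\,u_1^{i+1}u_0^{z-i}$. This proves the first equality. The second sum is $(-1)^it(u_1-u_0)=\Lambda$.
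\end{proof}

The next lemma is an explicit form of zero-error list decoding by perfect hashing, as studied by Elias \cite{Elias}.

\begin{lemma}\label{lem:code}
Fix an alphabet $\Sigma$ with at least two symbols. There are polynomial-time encodings $c:\{0,1\}^\kappa\to\Sigma^\ell$, with $\ell=\kappa^{O(1)}$, such that for any $y\in\Sigma^\ell$ one can list in polynomial time all $v$ with $c_b(v)\neq y_b$ at every position $b$.
\end{lemma}

\begin{proof}
Use one position $b=(U,\phi)$ for each set $U\subseteq\{1,\ldots,\kappa\}$ with $|U|<|\Sigma|$ and each map $\phi:\{0,1\}^U\to\Sigma$. Put $c_b(v)=\phi(v_U)$. Say that a string $v\in\{0,1\}^i$ \emph{survives} if $\phi(v_U)\neq y_{(U,\phi)}$ for all positions with $U\subseteq\{1,\ldots,i\}$. Every prefix of a survivor survives.

Any $|\Sigma|$ distinct strings of length $i$ have distinct restrictions to some set $U$ of fewer than $|\Sigma|$ coordinates. Indeed, as long as two restrictions coincide, adding a coordinate that separates them increases the number of distinct restrictions. Some $\phi$ maps these restrictions onto $\Sigma$, so one of the strings does not survive. Thus there are fewer than $|\Sigma|$ survivors of each length, and we find them by extending prefixes one bit at a time.
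\end{proof}

\begin{theorem}\label{thm:classifier}
Let $\Theta$ be a finite set of rationals in $(0,1]$. There is a class of Boolean classifiers with uniform features, closed under conditioning, on which all Bernoulli indices with parameters in $\Theta$ are tractable, while $\Ex$ and $\Sh$ are $\#$P-hard. For $\Theta=\{1/2\}$, the tractable index is the Banzhaf value.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gadget} to $\Pi=\{0,1\}\cup\{(1\pm\theta)/2:\theta\in\Theta\}$, and Lemma~\ref{lem:code} to $\Sigma=\Pi^\eta$. For a CNF formula $\varphi$ with $\kappa$ variables, take features $v\in\{0,1\}^\kappa$ and $x=(x^1,\ldots,x^\ell)$, where $x^b\in\{0,1\}^\eta$. Define
\[
F_\varphi(x,v)=\chi(x)\Big(1-2\cdot\one\big[\,v\models\varphi\ \text{ and }\ x^b\in X_{c_b(v)}\text{ for all }b\,\big]\Big).
\]
This classifier is computable in polynomial time. The class consists of all the $F_\varphi$ and their restrictions, described by $\varphi$, the uniform features and a partial assignment.

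Consider a product distribution under which $x^b$ has law $\PP_{\pi^b}$. The expectation of $F_\varphi$ under it is
\begin{equation}\label{eq:weighted}
\prod_{b,i}(1-2\pi^b_i)\;-\;2\sum_{v\models\varphi}\PP(v)\prod_{b=1}^{\ell}\ \sum_{y\in X_{c_b(v)}}\chi(y)\,\PP_{\pi^b}(y).
\end{equation}
Suppose that all marginals lie in $\Pi$. By Lemma~\ref{lem:gadget}, the term of $v$ vanishes if $c_b(v)=\pi^b$ for some $b$. Lemma~\ref{lem:code} lists the remaining $v$, so \eqref{eq:weighted} can be evaluated in polynomial time. Since $0,1\in\Pi$, the same holds for every restriction of $F_\varphi$.

By \cite[Theorem~5]{BCM}, the Bernoulli score of $a$ at $e$ is a difference of two expectations under product distributions. In both, each free feature $i\neq a$ equals $e_i$ with probability $(1+\theta_i)/2$. Feature $a$ is fixed to $e_a$ in the first and is uniform in the second. The second is the average of two expectations with $a$ fixed. All the resulting marginals lie in $\Pi$, so the index is tractable.

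Under the uniform distribution, Lemma~\ref{lem:gadget} turns \eqref{eq:weighted} into
\[
\EE[F_\varphi]=-2^{1-\kappa}\,(\Lambda2^{-\eta})^{\ell}\,\big|\{v:v\models\varphi\}\big|.
\]
Hence $\Ex$ is $\#$P-hard on the class, and by efficiency so is $\Sh$.
\end{proof}

\section{Final remarks}\label{sec:final}

The change of distribution in the reductions of \cite{BCM} cannot in general be avoided. Without it, the indices with $q_0>0$ split into infinitely many levels of difficulty, and SHAP is the least index whose tractability always yields that of the expected value. Our separating classes are built for the purpose. They rule out general transfer theorems, but do not settle the complexity of any standard family of models under a fixed distribution.

Two refinements remain open. First, Theorem~\ref{thm:lower} uses large domains, and we have removed them only for elementary semivalues. Second, restricting attention to classes closed under conditioning changes the preorder. On such classes SHAP yields the dictatorial value $\EE[F|\{a\}]-\EE[F]$, whose measure is a unit atom at $0$, whereas Corollary~\ref{cor:explicit}(b) excludes this on general classes. Theorem~\ref{thm:classifier} shows that conditioning does not restore the equivalence of SHAP and Banzhaf, but we do not know the full classification in that setting.

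\end{document}
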